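# On k-Median Clustering in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well metric $k$-median clustering can be approximated in linear time, when $k$ is fixed, the centers are input points, and distances are given by an oracle. For every $k$ there is a computable constant $\alpha_k$, defined by a max-min problem, with two properties. For every fixed $\varepsilon>0$, a randomized algorithm achieves ratio $\alpha_k+\varepsilon$ in $O(n)$ time. Every fixed ratio below $\alpha_k$ requires $\Omega(n\log n)$ distance queries, even with randomization and unlimited computation.

We prove that $\alpha_2=\alpha_3=\alpha_4=3/2$, and that $3/2\le\alpha_k\le1.546$ for all $k\ge5$. The characterization extends to bi-criteria algorithms that open a fixed number $h\ge k$ of centers. For $k=2$, the bi-criteria threshold is exactly $1+2^{1-h}$.

## 1 Introduction

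In metric $k$-median clustering, one selects $k$ of $n$ given points so that the total distance from the points to the selection is as small as possible. The input has about $n^2$ distances, so a fast algorithm must decide after reading very few of them.

Chen [4, Theorem 5.1] used coresets to obtain a $(10+\varepsilon)$-approximation in $O(nk+k^7\varepsilon^{-4}\log^5n)$ time. He offered this as an improved trade-off between speed and quality for small $k$. For fixed $k$ and $\varepsilon$, the running time is linear in $n$. We ask how far the constant 10 can be lowered at this running time.

For $k=1$, Indyk [10] achieved ratio $1+\varepsilon$ in linear time. For every fixed $k$, choosing centers from a random sample gives ratio $2+\varepsilon$ in linear time; see Goyal *et al.* [8]. Prabhu *et al.* [13] recently studied the corresponding factor for $k$-means, and showed that it is a barrier for summaries consisting of a bounded number of input points.

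Smaller ratios are known in time $f(k,\varepsilon)n^{O(1)}$. Cohen-Addad *et al.* [5] obtained $1+2/e+\varepsilon$, even when the candidate centers are specified separately. Anand and Lee [1] obtained about $1.546$ when every input point is a candidate. Both algorithms compare all candidates with a coreset of logarithmic size, and so read on the order of $n\log n$ distances. With that many queries and exhaustive search, the coresets of Feldman and Langberg [7] give ratio $1+\varepsilon$.

On the negative side, Mettu and Plaxton [12] proved that randomized algorithms need $\Omega(nk)$ time. This does not exclude any ratio in linear time for fixed $k$. The superlinear lower bounds of Chang [3] apply only to deterministic algorithms.

**Our results.** For fixed integers $h\ge k\ge1$ we define a constant $\alpha(k,h)$, and write $\alpha_k=\alpha(k,k)$. Consider randomized algorithms that open $h$ centers and are compared with the best $k$ centers. We prove the following.

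- Every fixed ratio below $\alpha(k,h)$ requires $\Omega(n\log n)$ queries (Theorem 3.1). The algorithm may be adaptive, and no complexity assumption is used. For fixed ratios strictly between 1 and $\alpha(k,h)$, this query bound is tight.
- For every fixed $\varepsilon>0$, ratio $\alpha(k,h)+\varepsilon$ is achievable in $O(n)$ time (Theorem 4.1).
- We have $\alpha_2=\alpha_3=\alpha_4=3/2$, and $3/2\le\alpha_k\le1.546$ for $k\ge5$ (Theorem 5.2).
- For $k\ge2$, we have $1+(1-1/k)^{h-1}\le\alpha(k,h)\le1+2(1-1/k)^h$ (Theorem 5.1). The two bounds agree when $k=2$.

Thus, for every fixed $k\ge2$, the constant 10 can be replaced by $1.546$, and by nothing below $3/2$. There are two limitations. The constant hidden in our running time grows very rapidly with $k$, $h$ and $1/\varepsilon$, whereas Chen's dependence is polynomial. Also, for $k\ge5$ we prove that our algorithm is optimal but do not find a closed form for its ratio.

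Both bounds come from one observation. Good centers complement each other, and a linear number of queries cannot detect this. In the hard instances, each planted center on its own is distributed exactly like many decoys. The algorithm, conversely, collects points that individually imitate the optimal centers. An entropy argument shows that these points eventually behave like independent decoys. So every input contains an approximate copy of a hard instance, and the algorithm does as well as one can do on that instance.

Several ideas are borrowed. Proving an algorithm optimal without evaluating its ratio follows Raghavendra [14]. The hard instances combine the coverage construction of Guha and Khuller [9] with Valiant's light bulb problem [16]. The algorithm uses sensitivity weights [7, 11], median elimination [6], and the entropy increment argument from regularity lemmas and correlation rounding [2, 15]. The rounding rule behind the constant $1.546$ is due to Anand and Lee [1]. We give a short analysis of it, and use a dependent variant to reach $3/2$ for $k\le4$.

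Section 2 defines the threshold. Section 3 proves the lower bound, and Section 4 presents the algorithm. Section 5 evaluates the threshold, and Section 6 lists what remains open.

## 2 Problem definition

Let $(P,\mathbf d)$ be a metric space with $n$ points. A distance query, an arithmetic operation on reals, and a draw of a random real each take unit time. Throughout, $k$, $h$ and the approximation ratio are constants, and asymptotic notation may depend on them. We write $[k]=\{1,\dots,k\}$, and $\mathrm{TV}$ for total variation distance.

**Definition 2.1 (Clustering).** The cost of $C\subseteq P$ is $\nu_C(P)=\sum_{x\in P}\mathbf d(x,C)$. Let $\nu_{opt}$ be the least cost of a set of at most $k$ points of $P$. An *$(h,\alpha)$-algorithm* returns a set $C\subseteq P$ of at most $h$ points, such that $\nu_C(P)\le\alpha\,\nu_{opt}$ with probability at least $2/3$.

**Definition 2.2 (Template).** A *template* has a finite nonempty set $L$ of *types* and a disjoint set $[k]$ of *groups*. Each type $\ell$ has a weight $w_\ell>0$ and a finitely supported random vector $D^\ell\in(0,\infty)^k$, whose coordinates may be dependent. The *value* of the template is
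$$\mathrm{val}=\sum_{\ell\in L}w_\ell\,\mathbf E\Big[\min_{i\in[k]}D^\ell_i\Big].$$

Let $m(\ell,i)$ be the least value in the support of $D_i^\ell$. Form the complete bipartite graph on $L\cup[k]$ with edge lengths $m(\ell,i)$. For vertices $u$ and $v$, possibly equal, let $\delta(u,v)$ be the least length of a walk from $u$ to $v$ with *at least two edges*.

**Definition 2.3 (Threshold).** A *plan* is a sequence $\pi\in(L\cup[k])^h$. For a type $\ell$ and $j\in[h]$, let
$$R^\ell_j=\begin{cases}\delta(\ell,\pi_j)&\text{if }\pi_j\text{ is a type},\\ \min\{\delta(\ell,\pi_j),E_j\}&\text{if }\pi_j\text{ is a group},\end{cases}$$
where the variables $E_j$ are *independent* and $E_j$ is distributed as $D^\ell_{\pi_j}$. Put
$$\mathrm{cost}(\pi)=\sum_{\ell\in L}w_\ell\,\mathbf E\Big[\min_{j\in[h]}R_j^\ell\Big].$$
The *gap* of the template is $\min_\pi\mathrm{cost}(\pi)/\mathrm{val}$. The *threshold* $\alpha(k,h)$ is the supremum of the gaps of all templates.

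Informally, $D^\ell$ lists the distances from a point of type $\ell$ to $k$ hidden centers. A plan can use ordinary points of any type, or decoys that imitate one hidden center each.

For example, take $k=h=2$ and one type of weight 1, whose vector is uniform on $\{(1,3),(3,1)\}$. The value is 1. Two decoys cost $3/2$, and so does one decoy together with one ordinary point. Two ordinary points cost 2. The gap is therefore $3/2$.

## 3 The lower bound

Fix $\alpha<\alpha(k,h)$ and a template with gap greater than $\alpha$. Normalize its weights to sum to 1.

### 3.1 The construction

Let $\eta>0$ be a small constant and $M=\lfloor\eta n\rfloor$. For each group $i$, create a set $F_i$ of $M$ *facilities*. The other $n'=n-kM$ points are *clients*, and $w_\ell n'\pm O(1)$ of them have type $\ell$. Let $\tau(y)$ be the type or group of a point $y$. All $n$ points count towards the cost, and all may be centers.

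Choose a *planted* facility $p_i\in F_i$ for each $i$, uniformly and independently. Then fill a table $E(x,c)$, indexed by clients $x$ and facilities $c$. For a client $x$ of type $\ell$, draw the vector $(E(x,p_1),\dots,E(x,p_k))$ from the law of $D^\ell$. For every unplanted $c\in F_i$, draw $E(x,c)$ from the law of $D^\ell_i$. All these draws are independent.

For a client $x$ and a facility $c$, set
$$\mathbf d(x,c)=\min\{E(x,c),\ \delta(\tau(x),\tau(c))\}.$$
For any other pair of distinct points $y,z$, set $\mathbf d(y,z)=\delta(\tau(y),\tau(z))$.

### 3.2 Proof of hardness

**Lemma 3.1.** *The function $\mathbf d$ is a metric.*

*Proof.* For distinct $y$ and $z$, the number $\mathbf d(y,z)$ is at most $\delta(\tau(y),\tau(z))$. It is also at least the length of some nonempty walk from $\tau(y)$ to $\tau(z)$. Two nonempty walks concatenate to a walk with at least two edges, which gives the triangle inequality. □

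**Lemma 3.2.** *If $\eta$ is small enough, then with probability $1-o(1)$ every set of at most $h$ points with cost at most $\alpha\,\nu_{opt}$ contains a planted facility.*

*Proof.* Condition on the planted facilities. Let $\Delta$ be the largest value of $\delta$, which bounds all distances. By Hoeffding's inequality, with probability $1-o(1)$ the planted set costs at most $n'(\mathrm{val}+\eta)+k\eta n\Delta$.

Now fix a set $C$ of $h$ unplanted points, and let $\pi$ list their types and groups. For a client $x\notin C$ of type $\ell$, the distance $\mathbf d(x,C)$ is distributed as $\min_jR_j^\ell$. These distances are independent over $x$. Hence $\nu_C(P)\ge n'(\mathrm{cost}(\pi)-\eta)$ with probability $1-e^{-\Omega(n)}$.

Take a union bound over the at most $n^h$ choices of $C$. Smaller sets cost at least as much as their supersets. Since $\min_\pi\mathrm{cost}(\pi)>\alpha\cdot\mathrm{val}$, the lemma follows for small $\eta$. □

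Choose $\kappa\ge2$ such that every value in the support of every $D_i^\ell$ has probability at least $1/\kappa$. Let $t$ be the largest integer with $\kappa^{2kt}\le\sqrt n$. Then $t=\Theta(\log n)$.

**Lemma 3.3.** *An algorithm that makes at most $Mt/20$ queries and outputs at most $h$ points outputs a planted facility with probability at most $1/10+o(1)$.*

*Proof.* Fix the random choices of the algorithm. Each distance is determined by at most one table entry, so we may assume that the algorithm queries table entries and never repeats a query. Call the first $t$ queries to each facility *live*. Let $H$ be the set of facilities that are output or queried more than $t$ times. Then $|H|\le M/20+h$.

We compare the true experiment with two others. In $\mathcal P$, live queries are answered from the table, and all other queries by fresh draws from the appropriate marginal laws. In $\mathcal Q$, all queries are answered by fresh draws.

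The true experiment can be coupled with $\mathcal P$ until a planted facility receives a query that is not live. So the event that $H$ contains a planted facility has the same probability in both. It suffices to bound this probability in $\mathcal P$.

A *view* for group $i$ assigns to each of at most $t$ clients $x$ a value in the support of $D_i^{\tau(x)}$. At any moment, the live answers about a facility $c$ form a view $v(c)$. For views $v_1,\dots,v_k$, let $I_x$ be the set of $i$ for which $v_i(x)$ is defined, and put
$$\Lambda(v_1,\dots,v_k)=\prod_x\frac{\Pr\big[D_i^{\tau(x)}=v_i(x)\text{ for all }i\in I_x\big]}{\prod_{i\in I_x}\Pr\big[D_i^{\tau(x)}=v_i(x)\big]}\in[0,\kappa^{kt}].$$
Given the planted facilities, the probability of a transcript in $\mathcal P$ is its probability in $\mathcal Q$ multiplied by $\Lambda(v(p_1),\dots,v(p_k))$.

Fix a group $i$ and a view $v$ for it. Let $Z_{i,v}$ be the average of
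$$\Lambda\big(v(c_1),\dots,v(c_{i-1}),\,v,\,v(c_{i+1}),\dots,v(c_k)\big)$$
over all choices of $c_j\in F_j$ for $j\ne i$. Initially $Z_{i,v}=1$. In $\mathcal Q$ it is a martingale, because averaging a factor of $\Lambda$ over one new marginal draw gives back the old factor.

There are at most $kMt$ live queries. Each affects at most a $1/M$ fraction of the terms, and so changes $Z_{i,v}$ by at most $\kappa^{kt}/M$. By Azuma's inequality, the final value satisfies
$$\Pr_{\mathcal Q}[Z_{i,v}>2]\le\exp\Big(-\frac{M}{2kt\,\kappa^{2kt}}\Big)=e^{-\Omega(\sqrt n/\log n)}.$$
There are at most $k(\kappa n+1)^t=e^{O(\log^2n)}$ pairs $(i,v)$. So, outside an event of $\mathcal Q$-probability $e^{-\Omega(\sqrt n/\log n)}$, all final values $Z_{i,v}$ are at most 2. This covers the views that the algorithm selected adaptively. Therefore
$$\sum_i\Pr_{\mathcal P}[p_i\in H]=\mathbf E_{\mathcal Q}\Big[\frac1M\sum_i\sum_{c\in H\cap F_i}Z_{i,v(c)}\Big]\le\frac{2(M/20+h)}M+o(1).$$
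The exceptional event contributes $o(1)$ because $Z_{i,v}\le n^{1/4}$ always. □

Lemmas 3.2 and 3.3 give the following.

**Theorem 3.1.** *Fix $h\ge k\ge1$ and $\alpha<\alpha(k,h)$. Every $(h,\alpha)$-algorithm makes $\Omega(n\log n)$ distance queries in the worst case.*

## 4 An optimal linear-time algorithm

Fix $0<\varepsilon\le1$. The algorithm has three steps: (i) assign a scale to every point, (ii) collect a pool of $O(1)$ candidate centers, and (iii) choose the best centers from the pool.

### 4.1 The algorithm

Let $\varepsilon_0=\varepsilon/(700k)$. Choose positive constants in the following order, where $g$, $T$ and $B$ are integers.

1. Choose $g\ge1/\varepsilon_0$.
2. Choose $\eta$ such that $\rho:=k(g+1)\eta\le\varepsilon_0/h$.
3. Choose $T\ge h$ and $\zeta\le\min\{\varepsilon_0,\eta^2/2\}$ such that
$$\chi:=4\eta^{-4}\big((1-\eta^2)^T+2\zeta\big)\le\frac{\varepsilon_0}{100h(k+1)}.$$
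4. Choose $B$ and then $\xi$ such that
$$kT\Big(3\xi+\sqrt{k\ln(g+1)/B}\Big)\le\zeta^2\quad\text{and}\quad BkT\xi\le\frac1{100}.$$

#### 4.1.1 Step 1: assigning scales

By [4, Theorem 5.1], an 11-approximate set of $k$ centers can be found in $O(n)$ time with constant probability. Repeat this a constant number of times, and keep the cheapest set $A$. Its cost $\nu$ satisfies $\nu_{opt}\le\nu\le11\nu_{opt}$ with probability at least $0.99$. We assume this from now on. If $\nu=0$, return $A$.

Let $P_a$ be the cluster of $a\in A$. For $x\in P_a$, define
$$V(x)=\mathbf d(x,a)+\frac{2\nu}{|P_a|},\qquad\Gamma=\sum_{y\in P}V(y),\qquad\mu(x)=\frac{V(x)}\Gamma.$$
Then $\Gamma\le(2k+1)\nu\le33k\,\nu_{opt}$. After $O(n)$ preprocessing, the alias method samples from $\mu$ in constant time. We regard functions on $P$ as random variables under $\mu$.

Let $\Sigma=\{1/g,2/g,\dots,1,\omega\}$. The *label* $\lambda(x,c)$ is the least $s\in\Sigma$ with $\mathbf d(x,c)\le sV(x)$. Here $\omega>1$ is large enough for a label always to exist. The algorithm treats $\omega$ as a symbol and does not need its value.

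#### 4.1.2 Step 2: collecting the pool

We maintain a list of *features*, initially empty. Each feature is a function from $P$ to $\Sigma$ or to $\{0,1\}$, stored as a table. Perform $B$ rounds, each consisting of the following operations.

**(a)** Let $W(x)$ be the vector of current features of $x$. Its nonempty level sets are the *cells*. For each cell $\ell$, let $V_\ell$ be the least number with $\Pr[V\le V_\ell\mid W=\ell]\ge\eta$. Append the feature $Z(x)=\mathbf 1[V(x)\le V_{W(x)}]$.

**(b)** For each cell $\ell$, draw a point $y_\ell$ from $\mu$ conditioned on $W=\ell$ and $Z=1$. Put $y_\ell$ in the pool.

**(c)** For each pair $(i,j)\in[k]\times[T]$ in turn, let $U$ be the vector of all features so far. It takes values in a set $\mathcal U$ of constant size. Fix a finite family of distributions on $\mathcal U\times\Sigma$ that approximates every such distribution within TV distance $\xi$. *Branch* on the choice of a target $\sigma$ from this family. In each branch, use Lemma 4.2 below to find a point $c_{i,j}$ for which the law of $(U,\lambda(\cdot,c_{i,j}))$ is nearly as close to $\sigma$ as possible. Put $c_{i,j}$ in the pool, and append the feature $X_{i,j}=\lambda(\cdot,c_{i,j})$.

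Each branch continues with its own list of features, and all branches share the pool. The branching tree has constant size, and hence so does the pool.

#### 4.1.3 Step 3: choosing the centers

Compute the exact cost of every nonempty subset of the pool with at most $h$ points, and return the cheapest.

### 4.2 Proof of correctness

Fix an optimal solution $C^*=\{c^*_1,\dots,c^*_k\}$. We measure solutions by the bounded objective
$$\phi(C)=\mathbf E_{x\sim\mu}\min\{\mathbf d(x,C)/V(x),\,3\}.$$

**Lemma 4.1.** *(i) Every $x$ satisfies $\mathbf d(x,C^*)\le V(x)$. (ii) If $\Gamma\phi(C)\le3\nu$, then $\nu_C(P)=\Gamma\phi(C)$.*

*Proof.* Let $x\in P_a$. By averaging, some $y\in P_a$ has $\mathbf d(y,a)+\mathbf d(y,C^*)\le2\nu/|P_a|$. The triangle inequality gives (i).

For (ii), some $y\in P_a$ has
$$\mathbf d(y,a)+\min\{\mathbf d(y,C),3V(y)\}\le4\nu/|P_a|.$$
Since $3V(y)\ge6\nu/|P_a|$, the minimum equals $\mathbf d(y,C)$. Hence $\mathbf d(x,C)\le\mathbf d(x,a)+4\nu/|P_a|\le2V(x)$, and the truncation in $\phi$ has no effect. □

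**Lemma 4.2.** *Let $\mathrm{err}(c)$ be the TV distance between $\sigma$ and the law of $(U,\lambda(\cdot,c))$. In $O(n)$ time one can find a point $c$ that, with probability at least $1-\xi$, satisfies $\mathrm{err}(c)\le\min_{c'\in P}\mathrm{err}(c')+\xi$.*

*Proof.* We use median elimination [6]. Given $n$ coins with unknown biases, it makes $O(n\gamma^{-2}\log(1/\xi))$ tosses. With probability at least $1-\xi$, it returns a coin whose bias is within $\gamma$ of the largest. With linear-time selection, its running time is proportional to the number of tosses.

To toss the coin of $c$, draw $r=\lceil4|\mathcal U||\Sigma|/\xi^2\rceil$ points from $\mu$, and form the empirical law $\hat\sigma$ of $(U,\lambda(\cdot,c))$. Report heads with probability $1-\mathrm{TV}(\hat\sigma,\sigma)$. The expected TV error of $\hat\sigma$ is at most $\frac12\sqrt{|\mathcal U||\Sigma|/r}\le\xi/4$. So the bias is within $\xi/4$ of $1-\mathrm{err}(c)$. Take $\gamma=\xi/2$. □

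Let $Y_i=\lambda(\cdot,c_i^*)$ and $Y=(Y_1,\dots,Y_k)$. Follow a branch that, at each pair $(i,j)$, takes a target within $\xi$ of the law of $(U,Y_i)$. With probability at least $0.99$, all $BkT$ searches on this branch succeed. We assume this as well. At every step of the branch, we then have
$$\mathrm{TV}\big(\text{law of }(U,X_{i,j}),\ \text{law of }(U,Y_i)\big)\le3\xi.\tag{1}$$

Consider a cell $\ell$ in some round. Its *ideal law* is the law of $(Z,(X_{i,j})_{i,j})$ under which all coordinates are independent, $Z$ has its true law given $W=\ell$, and $X_{i,j}$ has the law of $Y_i$ given $W=\ell$. Call the cell *regular* if the true law of $(Z,(X_{i,j})_{i,j})$ given $W=\ell$ is within TV distance $\zeta$ of the ideal law.

**Lemma 4.3.** *In some round of this branch, the irregular cells have total $\mu$-measure at most $\zeta$.*

*Proof.* The entropy of $Y$ is at most $k\ln(g+1)$. By the chain rule, in some round the mutual information between $Y$ and the new features, conditioned on $W$, is at most $\theta=k\ln(g+1)/B$.

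Consider a step $(i,j)$ of that round. The vector $U$ consists of $W$ and some of the new features, so $I(Y_i;U\mid W)\le\theta$. Let $Y_i'$ be drawn from the law of $Y_i$ given $W$, conditionally independently of $U$. By Pinsker's inequality, the laws of $(U,Y_i)$ and $(U,Y_i')$ are within TV distance $\sqrt\theta$. By (1), the laws of $(U,X_{i,j})$ and $(U,Y'_i)$ are within $3\xi+\sqrt\theta$.

Appending a coordinate by the same random rule does not increase TV distance. By induction over the $kT$ steps, the true and ideal joint laws, including $W$, are within $kT(3\xi+\sqrt\theta)\le\zeta^2$. They give $W$ the same law, so their distance is the average of the conditional distances over the cells. Markov's inequality completes the proof. □

Fix this round. We extract a template whose types are its regular cells.

Call a label $s$ *rare* for $(\ell,i)$ if $\Pr[Y_i=s\mid W=\ell]<\eta$. Given $W=\ell$, the probability that some $Y_i$ is rare is at most $\rho$. Let $D^\ell$ be the vector $V_\ell\cdot Y$, conditioned on $W=\ell$ and on no $Y_i$ being rare. Let $w_\ell=\Pr[W=\ell]/V_\ell$. This template has three properties.

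- We have $m(\ell,i)=V_\ell\,s(\ell,i)$ for some label $s(\ell,i)$ that is not rare for $(\ell,i)$.
- The law of $D_i^\ell/V_\ell$ is within TV distance $\rho$ of the law of $Y_i$ given $W=\ell$.
- Its value satisfies
$$\mathrm{val}\le\mathbf E[\min_iY_i]+\rho\le\nu_{opt}/\Gamma+2\varepsilon_0.\tag{2}$$

For (2), note that Lemma 4.1(i) gives both $\min_iY_i\le1$ and $\min_iY_i(x)\le\mathbf d(x,C^*)/V(x)+1/g$.

By Definition 2.3, some plan $\pi$ has $\mathrm{cost}(\pi)\le\alpha(k,h)\cdot\mathrm{val}$. We realize it in the pool. Let $u_j=y_\ell$ if $\pi_j$ is the type $\ell$, and let $u_j=c_{i,j}$ if $\pi_j$ is the group $i$. Put $C=\{u_1,\dots,u_h\}$.

The samples $y_\ell$ do not influence any feature. We can therefore fix the features and the plan, and regard only these samples as random.

**Lemma 4.4.** *Let $\ell$ be regular and $j\in[h]$. Draw $x$ from $\mu$ conditioned on $W=\ell$. With probability at least $1-(k+1)\chi$ over $x$ and $u_j$,*
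$$\mathbf d(x,u_j)\le\delta(\ell,\pi_j)\cdot\max\{1,V(x)/V_\ell\}.$$

*Proof.* Take a walk that attains $\delta(\ell,\pi_j)$. After its first two edges it may be assumed to be a simple path, so it makes at most $k+1$ visits to groups.

Represent each visit to a type by a point. The first visit is represented by $x$. If the walk ends at a type, the last visit is represented by $u_j$. For every other visit to a type $\ell'$, draw a fresh point from $\mu$ conditioned on $W=\ell'$ and $Z=1$.

If the walk ends at a group $i$, then it has at least three edges, so its last visit to a type $\ell'$ is represented by a fresh point. Condition this point also on $X_{i,j}=s(\ell',i)$. Its distance to $u_j=c_{i,j}$ is then at most $m(\ell',i)$.

The representatives are independent. By regularity, each is drawn from its cell conditioned on an event of probability at least $\eta^2-\zeta\ge\eta^2/2$.

Consider consecutive vertices $\ell',i',\ell''$ of the walk, where $\ell'$ and $\ell''$ are represented by $y'$ and $y''$. Call these points *linked* if some $j'\in[T]$ satisfies
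$$X_{i',j'}(y')=s(\ell',i')\quad\text{and}\quad X_{i',j'}(y'')=s(\ell'',i').$$
Two independent points of these cells, drawn without further conditioning, fail to be linked with probability at most $(1-\eta^2)^T+2\zeta$. The conditioning increases this by a factor of at most $4\eta^{-4}$, giving $\chi$.

If the points are linked, the triangle inequality through $c_{i',j'}$ gives
$$\mathbf d(y',y'')\le V(y')\,s(\ell',i')+V(y'')\,s(\ell'',i').$$
Every representative other than $x$ has $Z=1$, so its terms are at most the corresponding edge lengths. The term of $x$ is the first edge length multiplied by $V(x)/V_\ell$. Sum along the walk, and take a union bound over the at most $k+1$ pairs. □

**Theorem 4.1.** *For fixed $h\ge k\ge1$ and $\varepsilon>0$, there is an $(h,\alpha(k,h)+\varepsilon)$-algorithm that runs in $O(n)$ time.*

*Proof.* Each node of the branching tree takes $O(n)$ time, using weighted selection for the numbers $V_\ell$. Steps 1 and 3 also take $O(n)$ time.

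To bound $\phi(C)$, we discard three sets of points.

- The irregular cells have measure at most $\zeta$.
- The points with $V(x)<V_{W(x)}$ have measure at most $\eta$.
- The points of regular cells that violate the inequality of Lemma 4.4 for some $j$ have expected measure at most $h(k+1)\chi$. With probability at least $0.99$, their measure is at most $\varepsilon_0$.

The discarded points contribute at most $9\varepsilon_0$ to $\phi(C)$.

For a point $x$ in a regular cell $\ell$, let $r_j(x)=\delta(\ell,\pi_j)/V_\ell$ if $\pi_j$ is a type. If $\pi_j$ is the group $i$, let $r_j(x)=\min\{\delta(\ell,i)/V_\ell,\ X_{i,j}(x)\}$. Every point that was not discarded satisfies $\mathbf d(x,C)/V(x)\le\min_jr_j(x)$.

Given $W=\ell$, the law of $(r_j)_j$ is within TV distance $\zeta+h\rho\le2\varepsilon_0$ of the law of $(R_j^\ell/V_\ell)_j$. Hence
$$\mathbf E\big[\min\{3,\min_jr_j\}\mid W=\ell\big]\le\mathbf E[\min_jR_j^\ell]/V_\ell+6\varepsilon_0.$$
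Summing over the regular cells gives $\phi(C)\le\mathrm{cost}(\pi)+15\varepsilon_0$.

Theorem 5.1, whose proof is independent of this section, shows that $\alpha(k,h)\le2$. By (2) and $\Gamma\le33k\,\nu_{opt}$,
$$\Gamma\phi(C)\le\alpha(k,h)\,\nu_{opt}+19\varepsilon_0\Gamma\le(\alpha(k,h)+\varepsilon)\,\nu_{opt}\le3\nu.$$
By Lemma 4.1(ii), the left side equals $\nu_C(P)$. Step 3 returns a set that is at least as good. The total failure probability is at most $0.03$. □

**Remark 4.1.** Theorem 3.1 is tight for every fixed ratio in $(1,\alpha(k,h))$, by the usual sampling argument [7]. Draw $O(\log n)$ points from $\mu$ and query their distances to all of $P$. By Hoeffding's inequality and a union bound, the sample estimates $\phi$ on all sets of $k$ points within any fixed additive error. By Lemma 4.1, minimizing the estimate gives a $(1+\varepsilon)$-approximation.

**Remark 4.2.** The threshold can be computed to any accuracy. The templates in the proof above have a number of types, and support sizes, bounded by a computable function of $k$, $h$ and $\varepsilon$. Let $\alpha'$ be the supremum of the gaps of templates within these bounds. The proof gives ratio $\alpha'+\varepsilon$ in linear time, so Theorem 3.1 yields $\alpha'\le\alpha(k,h)\le\alpha'+\varepsilon$. The number $\alpha'$ is definable in the first-order theory of the reals, which is decidable.

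## 5 The value of the threshold

For upper bounds on the gap, we choose a random plan and analyze one type $\ell$ at a time. Write
$$D=D^\ell,\qquad R=\min_jR_j^\ell,\qquad m=\min_im(\ell,i).$$
Let $a_i(t)$ be the probability that the least coordinate of $D$ is at most $t$ and first occurs in position $i$. Put $s(t)=\sum_ia_i(t)$. Then $\Pr[D_i>t]\le1-a_i(t)$.

Our plans will always satisfy $m\le R\le3m$. Since $s(t)=0$ for $t<m$, every $\beta\ge0$ then satisfies
$$\mathbf E[R]-(1+\beta)\,\mathbf E[\min_iD_i]\le-\beta m+\int_m^{3m}\Big(\Pr[R>t]-(1+\beta)(1-s(t))\Big)\,dt.\tag{3}$$
If the integral is at most $\beta m$ for every type, the gap is at most $1+\beta$.

**Theorem 5.1.** *For $h\ge k\ge1$, we have $\alpha(k,h)\le1+2(1-1/k)^h$. If $k\ge2$, then also $\alpha(k,h)\ge1+(1-1/k)^{h-1}$. In particular, $\alpha(2,h)=1+2^{1-h}$.*

*Proof.* For the upper bound, use every group $\lfloor h/k\rfloor$ times, and use a uniformly random set of $h\bmod k$ groups once more. The walk $\ell,i,\ell,i$ for a nearest group $i$ shows that $R\le3m$. Maclaurin's inequality gives $\Pr[R>t]\le(1-s(t)/k)^h$.

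Put $\beta=2(1-1/k)^h$. The function $(1-s/k)^h-(1+\beta)(1-s)$ is convex on $[0,1]$, with endpoint values $-\beta$ and $\beta/2$. So the integral in (3) is at most $\beta m$.

For the lower bound, take one type of weight 1. Its vector has a 1 in a uniformly random position and a 3 elsewhere, so the value is 1. A plan of $h$ groups costs $1+2(1-1/k)^h$. A plan with $f<h$ group entries costs $1+(1-1/k)^f$. For $k\ge2$, both are at least $1+(1-1/k)^{h-1}$. □

Now let $h=k$. Following [1, 5], call a type that minimizes $m(\cdot,i)$ the *leader* of group $i$. Given a random set $K\subseteq[k]$, consider the plan that uses the leader of each $i\in K$, and the group itself for each $i\notin K$. For $a\in[0,1]^k$ and $S\subseteq[k]$, define
$$N(a)=\mathbf E\Big[\prod_{i\notin K}(1-a_i)\Big],\qquad N_S(a)=\mathbf E\Big[\mathbf 1[K\cap S=\emptyset]\prod_{i\notin K}(1-a_i)\Big].$$
Let $a|_S$ be $a$ with its coordinates outside $S$ set to zero.

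**Lemma 5.1.** *Let $\beta\ge0$. Suppose that for every probability vector $a$ and every nonempty $S\subseteq[k]$,*
$$N(a|_S)+N(a)+2N_S(a)\le2\beta+(1+\beta)z,\qquad\text{where }z=\sum_{i\notin S}a_i.\tag{4}$$
*Then $\alpha_k\le1+\beta$.*

*Proof.* If $i\in K$ then $R\le2m(\ell,i)$, and otherwise $R\le3m(\ell,i)$. So (3) applies. Put $a=a(\infty)$ and $S(u)=\{i:m(\ell,i)\le u\}$. Then
$$a(u)\le a|_{S(u)},\qquad\Pr[R>t]\le N_{S(t/2)}(a(t))\le N(a(t)).$$

The partial derivatives of $N$ and $N_S$ are at least $-1$. Therefore the functions
$$N(b)-(1+\beta)\Big(1-\sum_ib_i\Big)\quad\text{and}\quad N_S(b)-(1+\beta)\Big(1-\sum_ib_i\Big)$$
are nondecreasing in every coordinate of $b$.

Let $u\in[m,3m/2]$ and $S=S(u)$. By this monotonicity, the integrand of (3) is at most

- $N(a|_S)-(1+\beta)z$ at $t=u$;
- $N(a)$ at $t=u+m/2$;
- $N_S(a)$ at $t=2u$.

These three ranges of $t$ cover $[m,3m]$, and the last has $dt=2\,du$. By (4), the integral is at most $(m/2)\cdot2\beta=\beta m$. □

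**Theorem 5.2.** *We have $\alpha_2=\alpha_3=\alpha_4=3/2$, and $3/2\le\alpha_k\le1.546$ for every $k\ge5$.*

*Proof.* **The lower bound.** Start from the example of Section 2. For each $i=3,\dots,k$, add a group $i$ and a type of weight 1 whose $i$th coordinate is a small constant $\gamma>0$. Set all unspecified coordinates to 3. The value is $1+(k-2)\gamma$.

The graph has $k-1$ parts: the original example and the added pairs. All edges between different parts have length 3. A plan that misses a part costs at least 3. Any other plan has at most two entries in the original part, and so costs at least $3/2$. Letting $\gamma\to0$ gives $\alpha_k\ge3/2$ for all $k\ge2$.

**The upper bound for $k\le4$.** Choose $J$ uniformly from $[4]$, and let $K=\{J\}\cap[k]$. Extend $a$ by zeros to four coordinates, and put $v_i=1-a_i$. Then
$$N(a)=\frac14\sum_{J\in[4]}\prod_{i\ne J}v_i,\qquad N_S(a)=\frac14\sum_{J\in[4]\setminus S}\prod_{i\ne J}v_i.$$
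We must show that the left side of (4) is at most $1+3z/2$.

This left side is multilinear in $v$ with nonnegative coefficients. It is symmetric in the variables inside $S$, and also in those outside $S$. By Maclaurin's inequality, we may assume that $v_i=x=1-(1-z)/|S|$ inside $S$, and $v_i=y=1-z/(4-|S|)$ outside $S$. There are four cases.

- If $|S|=4$, then $z=0$ and the left side is $27/32$.
- If $|S|=3$, it is $3x^2-\frac54x^3$ with $x=(2+z)/3$. This equals $26/27$ at $z=0$, and its derivative in $z$ is at most $4/5$.
- If $|S|=2$, it is $(13x+10x^2-8x^3)/8$ with $x=(1+z)/2$. This equals 1 at $z=0$, and its derivative in $z$ is at most $17/16$.
- If $|S|=1$, it is $(1+3z+y^3+9zy^2)/4\le(2+12z-5z^2)/4$. This is at most $1+3z/2$, since $6z-5z^2\le9/5$.

So Lemma 5.1 applies with $\beta=1/2$.

**The upper bound for all $k$.** As in [1], put each group in $K$ independently, here with probability $0.22$. Let $c=0.78$, $\beta=0.546$ and $j=|S|$. Define
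$$x=1-\frac{c(1-z)}j,\qquad y=1-\frac{1-z}j.$$
By the inequality of arithmetic and geometric means, the left side of (4) is at most
$$f(z)=x^j+x^je^{-cz}+2(cy)^je^{-cz}.$$

Suppose first that $j\ge2$. We have $f(0)/2=(1-c/j)^j+c^j(1-1/j)^j$. For $j=2,3,4,5$, this is at most $0.5242$, $0.5459$, $0.5371$ and $0.5229$, respectively. For $j\ge6$, it is at most $e^{-c}+c^6/e<0.542$. So $f(0)\le2\beta$. Moreover,
$$f'(z)=cx^{j-1}+ce^{-cz}x^{j-1}(1-x)+2ce^{-cz}(cy)^{j-1}(1-cy)\le c+\frac c4+\frac c2<1+\beta.$$
This proves (4) for $j\ge2$.

For $j=1$, put $b=cz$. Then
$$f(z)\le0.44+b+\frac{3b}{1+b}\le1.04+1.98\,b\le2\beta+(1+\beta)z.$$
The middle inequality holds because $0.98b^2-1.42b+0.6$ has negative discriminant. Lemma 5.1 now gives $\alpha_k\le1.546$. □

## 6 Conclusions

For fixed $k\ge2$, the query complexity of metric $k$-median clustering has a sharp threshold. Every fixed ratio above $\alpha_k$ is attainable in linear time, while every fixed ratio strictly between 1 and $\alpha_k$ takes $\Theta(n\log n)$ queries. In particular, no algorithm with a running time of the form $O(nk)+\mathrm{poly}(k,\log n)$, as in [4], guarantees a constant ratio below $3/2$.

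We did not find the exact value of $\alpha_k$ for $k\ge5$, and we conjecture that it is $3/2$. Our upper bound on $\alpha_k$ uses each leader to help only its own group, although a type can be close to several groups at once. Any better bound on the gap of templates applies to the algorithm of Section 4 without changing it.

Our proofs also leave open what happens when $k$ grows with $n$, and whether the optimal ratio can be reached with $O(nk)$ queries and a hidden constant that depends only on $\varepsilon$.
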